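# Approximating kernel sum-of-squares prediction bands in nearly linear time for Matérn and Gaussian kernels in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel sum-of-squares (SoS) models learn the shape of a conformal prediction band through a semidefinite program. The dual method of Allain, Da Veiga and Staber solves this program at cubic cost per iteration in the sample size $n$. We show that for Matérn and Gaussian kernels in fixed dimension, and a given point predictor, a randomized algorithm finds a feasible solution within a factor $1+\varepsilon$ of the optimum in $n\varepsilon^{-9}$ operations, up to logarithmic factors. The bound holds for every dataset and every lengthscale, and the penalty weights enter only through logarithms. The proof has two parts. First, for any normalized kernel in any dimension, we reduce the program to a number of weighted ridge regressions that is polylogarithmic at fixed $\varepsilon$. Second, we solve these regressions in nearly linear time for Matérn and Gaussian kernels in fixed dimension, with no condition on the design points. The method extends to kernel SoS likelihoods. It also extends to a jointly learned mean, at an extra cost inversely proportional to a positive floor on the squared width.

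## 1 Introduction

A prediction interval is most informative when its width follows the local difficulty of the problem. Conformal prediction (CP) guarantees marginal coverage for any score function, so the task is to learn a score that gives the band a good shape. Fine spatial variation in this shape can only be resolved from many observations, which makes the cost of learning it important.

Kernel SoS models (Marteau-Ferey et al., 2020) parameterize non-negative functions linearly by positive semidefinite (PSD) operators. Liang (2022) and Fan et al. (2023) used such models to learn prediction bands. Allain et al. (2025) gave a general regularized program, combined it with split CP, and reached about $2000$ samples with a dual method. They identify the remaining $O(n^3)$ cost as a limitation. With low-rank kernel approximations, Allain et al. (2026) reach $10^4$ samples.

Low rank cannot remove this limitation in general. Shorter lengthscales and weaker regularization make the band more flexible, and they also increase the rank that is needed. We ask whether the original program can be solved in nearly linear time uniformly over these choices.

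**Outline and contributions.** Section 2 recalls the program and reviews existing solvers. Section 3 gives the algorithm and the results, and Appendix A contains the proofs. The contributions are the following.

- For any normalized kernel and a given point predictor, we solve the program within a factor $1+\varepsilon$, with high probability, using $\varepsilon^{-9}$ times polylogarithmically many weighted ridge regressions (Theorem 1). The main tool is a separable upper bound on a smoothed dual penalty, whose constant depends neither on the kernel matrix nor on the penalty weights.
- For Matérn and Gaussian kernels in fixed dimension, we solve weighted ridge regression to high accuracy in nearly linear time, for arbitrary points and lengthscales (Theorem 2).
- Under the same conditions, we deduce a nearly linear time approximation algorithm for the band (Theorem 3). We extend it to likelihoods and, with a positive floor on the squared width, to a jointly learned mean (Propositions 2 and 3).

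## 2 Conformal bands from kernel sum-of-squares

### 2.1 The learning problem

**Split calibration.** Suppose that a predictor $\widehat m$ and a function $\widehat f>0$ are built without the calibration data. Split CP (Papadopoulos et al., 2002) computes the scores $|Y-\widehat m(X)|/\widehat f(X)^{1/2}$ on $n_{\rm cal}$ calibration points. It takes the $\lceil(1-\alpha)(n_{\rm cal}+1)\rceil$-th smallest score $\widehat q_\alpha$ and returns
$$\widehat C(x)=\big[\widehat m(x)\pm\widehat q_\alpha\widehat f(x)^{1/2}\big].\tag{1}$$
Under exchangeability, this band has marginal coverage at least $1-\alpha$.

**The scale function.** Let $k$ be a kernel normalized by $k(x,x)=1$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. For training data $(X_i,Y_i)_{i\le n}$, write $\phi_i=\phi(X_i)$ and $\mathbf K=(k(X_i,X_j))_{ij}$. A PSD operator $\mathcal A$ defines $f_{\mathcal A}(x)=\langle\phi(x),\mathcal A\phi(x)\rangle\ge0$. Given $\rho_i,b_i,\lambda_1\ge0$ and $\lambda_2>0$, consider
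$$
\begin{aligned}
F^\star=\min_{\mathcal A\succeq0}\quad&F(\mathcal A):=\sum_{i}b_if_{\mathcal A}(X_i)+\lambda_1\|\mathcal A\|_\star+\lambda_2\|\mathcal A\|_F^2\\
\text{s.t.}\quad&f_{\mathcal A}(X_i)\ge\rho_i,\qquad i\le n,
\end{aligned}\tag{2}
$$
where $\|\cdot\|_\star$ and $\|\cdot\|_F$ are the nuclear and Frobenius norms. With $b_i=b/n$ and $\rho_i=(Y_i-\widehat m(X_i))^2$, this is the program of Allain et al. (2025) for a given predictor. The uncoupled asymmetric program of Allain et al. (2026) consists of two instances of (2).

Compressing $\mathcal A$ to $\mathcal H_n=\mathrm{span}(\phi_i)$ preserves the values $f_{\mathcal A}(X_i)$ and increases neither norm. All operators below therefore act on $\mathcal H_n$.

**The dual.** For $\Gamma\in\mathbb R^n_+$, put
$$\mathcal M(\Gamma)=\sum_i\Gamma_i\,\phi_i\otimes\phi_i,\qquad\mathcal C=\lambda_1I+\sum_ib_i\,\phi_i\otimes\phi_i .$$
Then $F(\mathcal A)=\langle\mathcal C,\mathcal A\rangle+\lambda_2\|\mathcal A\|_F^2$. Writing $[\cdot]_+$ for the positive part, we have
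$$\Omega(\Gamma):=\max_{\mathcal A\succeq0}\ \langle\mathcal M(\Gamma),\mathcal A\rangle-F(\mathcal A)=\frac{\|[\mathcal M(\Gamma)-\mathcal C]_+\|_F^2}{4\lambda_2}.\tag{3}$$
The maximizer is $\mathcal A(\Gamma)=[\mathcal M(\Gamma)-\mathcal C]_+/(2\lambda_2)$. The dual objective is $D(\Gamma)=\rho\cdot\Gamma-\Omega(\Gamma)$, and $D(\Gamma)\le F^\star$.

### 2.2 The search for scalability

**Semidefinite solvers.** Accelerated ascent on $D$, as in Allain et al. (2025), uses an $n\times n$ eigendecomposition at each step. Its standard iteration bound is polynomial in the scale of the problem.

Width-independent solvers avoid such a dependence for packing and covering programs with a linear objective (Peng et al., 2016; Allen-Zhu et al., 2016) and for Schatten-norm packing (Jambulapati et al., 2020). They are the closest precedents for Theorem 1, and for $\lambda_2=0$ problem (2) is a standard covering program. The usual first step is to change coordinates so that $\mathcal C=I$. This destroys the Frobenius penalty in (2), so a different treatment is needed.

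**Kernel solvers.** Nyström methods are fast when the effective dimension is small (Musco and Musco, 2017). Domain decomposition (Beatson et al., 2001), hierarchical factorizations (Ambikasaran et al., 2016) and multi-resolution models (Katzfuss, 2017) exploit spatial structure instead, and Theorem 2 belongs to this family. The closest rigorous result we know is that of Schäfer et al. (2021). They obtain nearly linear complexity for Green's functions of elliptic differential operators at homogeneously distributed points. We need arbitrary points and highly uneven weights, since the weights are produced by the optimization itself.

We know of no earlier subquadratic algorithm for (2) with an accuracy guarantee that is uniform over datasets and hyperparameters.

## 3 Kernel SoS bands from ridge regressions

Let $\kappa\ge2$ be an upper bound on
$$\textstyle\sum_ib_i,\quad\lambda_1,\quad\lambda_2,\quad1/\lambda_2,\quad\max_i\rho_i,\quad1/\max_i\rho_i .$$
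For an accuracy $0<\varepsilon\le1/10$ and a failure probability $0<\delta\le1/2$, set
$$\Lambda=\frac{n\kappa}{\varepsilon\delta},\qquad L=\log\Lambda .$$
Arithmetic operations, elementary functions, rounding and Gaussian draws have unit cost.

A *ridge solve* takes $\zeta>0$, $w\in\mathbb R_+^n$ and $v\in\mathbb R^n$. It returns
$$\boldsymbol\alpha=(\zeta I+\mathrm{Diag}(w)\mathbf K)^{-1}v\qquad\text{and}\qquad\mathbf K\boldsymbol\alpha,$$
each with $\ell_1$ error at most $\eta\|v\|_1$. This is the linear system of weighted kernel ridge regression.

### 3.1 Solving the dual by reweighting

**Smoothing by random rescaling.** Let $p\ge4$ be even, and let $T>0$ have distribution function $\psi$ with density
$$\psi'(u)=c_p\,u^{p-1}(1+u)^{-2p}.$$
The variables $T$ and $1/T$ have the same law, which concentrates at $1$ as $p$ grows. Define
$$\Phi(\Gamma)=\mathbb E\,\Omega(T\Gamma),\qquad\mathcal A_p(\Gamma)=\mathbb E[T\mathcal A(T\Gamma)],\qquad f_i(\Gamma)=f_{\mathcal A_p(\Gamma)}(X_i).$$
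Although $T$ is a single scalar, it smooths $\Omega$ in all $n$ directions.

**Proposition 1 (Separable upper bound).** *For $z>0$, let $\mathcal R_z=(\mathcal C+zI)^{-1}$ and $\mathcal B_z=\mathcal R_z^{1/2}\mathcal M(\Gamma)\mathcal R_z^{1/2}$. Then*
$$\Phi(\Gamma)=\frac1{2\lambda_2}\int_0^\infty z\operatorname{tr}\psi(\mathcal B_z)\,dz,\qquad\mathcal A_p(\Gamma)=\frac1{2\lambda_2}\int_0^\infty z\,\mathcal R_z^{1/2}\psi'(\mathcal B_z)\mathcal R_z^{1/2}\,dz.\tag{4}$$
*For all $\Gamma,q\in\mathbb R_+^n$, with $\circ$ the entrywise product,*
$$\Phi(q\circ\Gamma)\le\Phi(\Gamma)+\frac1p\sum_i\Gamma_if_i(\Gamma)\,(q_i^p-1).\tag{5}$$

The proof is in Appendix A.1. Formula (4) comes from the Birman–Schwinger counting principle, as used by Lieb and Thirring (1976). It replaces the single change of coordinates of Section 2.2 by one for each spectral level $z$, which is what accommodates the Frobenius penalty.

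**The algorithm.** Inequality (5) gives a separable lower bound on $\rho\cdot\Gamma-\Phi(\Gamma)$. Maximizing this bound gives the following update.

> **Algorithm 1.** Let $p$ be the least even integer above $C_0L/\varepsilon^2$, for a large absolute constant $C_0$. Set $N=(p-1)\lceil5L/\varepsilon\rceil$, $\omega=\Lambda^{-4}$ and $\Gamma^0_i=1/(n\kappa^2)$.
>
> For $t=0,\dots,N-1$, compute positive estimates satisfying
> $$f_i(\Gamma^t)\le\tilde f_i^t\le(1+\varepsilon)f_i(\Gamma^t)+\omega,\tag{6}$$
> and set $\Gamma_i^{t+1}=\Gamma_i^t\,(\rho_i/\tilde f_i^t)^{1/(p-1)}$.
>
> Return
> $$\widehat\Gamma=\frac1N\sum_{t=1}^N\Gamma^t,\qquad\widehat{\mathcal A}=e^\varepsilon\Big(\frac{1+\varepsilon}N\sum_{t=0}^{N-1}\mathcal A_p(\Gamma^t)+\omega\sum_i\phi_i\otimes\phi_i\Big).$$

The update resembles generalized iterative scaling (Darroch and Ratcliff, 1972). Its feasibility proof uses a telescoping product, as in the John ellipsoid algorithm of Cohen et al. (2019). The estimates (6) are obtained by repeatedly applying ridge smoothers to Gaussian noise. Sketching of this kind is standard in semidefinite solvers (Arora and Kale, 2007).

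**Theorem 1 (Reduction to ridge regression).** *Let $k$ be any normalized kernel. Algorithm 1, run with $\varepsilon$ divided by an absolute constant, can be implemented with $O(\varepsilon^{-9}L^7)$ ridge solves and $O(n)$ further operations per solve. In every solve, $\zeta$, $1/\zeta$, $\max_iw_i$ and $1/\eta$ are at most $\Lambda^{O(1)}$. With probability at least $1-\delta$, the following hold.*

1. *The operator $\widehat{\mathcal A}$, stored through the vectors $\Gamma^t$, is feasible for (2), and*
$$D(\widehat\Gamma)\le F^\star\le F(\widehat{\mathcal A})\le(1+\varepsilon)D(\widehat\Gamma).$$
2. *The algorithm also returns $\widehat f$, a positive constant plus $O(L/\varepsilon^2)$ squares of explicit functions in $\mathcal H_n$, such that*
$$f_{\widehat{\mathcal A}}(x)\le\widehat f(x)\le(1+\varepsilon)f_{\widehat{\mathcal A}}(x)+\Lambda^{-4}$$
*at $X_1,\dots,X_n$ and at any $n$ further points fixed in advance.*

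The proof is in Appendices A.2 and A.3. By strong convexity, the exact solution $\mathcal A^\star$ satisfies $\sup_x|f_{\widehat{\mathcal A}}(x)-f_{\mathcal A^\star}(x)|\le(\varepsilon F^\star/\lambda_2)^{1/2}$.

**Remark 1.** A near-optimal operator need not have low rank. Take orthonormal $\phi_i$, which is the limit of short lengthscales, with $b_i=\lambda_1=0$ and $\rho_i=1$. Then $F^\star=\lambda_2n$, whereas a feasible operator of rank $r$ costs at least $\lambda_2n^2/r$. This is why $\widehat{\mathcal A}$ is stored implicitly and only its values are sketched.

### 3.2 Ridge regression in nearly linear time

**Theorem 2 (Fast ridge solves).** *Fix $d$ and $\nu>0$. Let $k$ be the Gaussian or Matérn-$\nu$ kernel on $\mathbb R^d$, with arbitrary lengthscales, and let $X_1,\dots,X_n$ be arbitrary points. A ridge solve with $1/\zeta\le\kappa$, $\max_iw_i\le\kappa$ and $\eta\le1/2$ can be performed deterministically in*
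$$O_{d,\nu}\big(n\log^{c_d}(n\kappa/\eta)\big)$$
*operations, where $c_d$ depends only on $d$.*

The proof, in Appendix A.4, writes $k$ as a sum of Gaussians and treats them from coarse to fine. At each scale, the inverse splits approximately over slightly overlapping cells. Within a cell, the coarsest remaining Gaussian has low numerical rank and can be removed. The splitting is a form of IMS localization (Cycon et al., 1987), and we control the overlaps by the shifting technique of Hochbaum and Maass (1985).

**Resulting prediction bands.** The two theorems combine into our main result.

**Theorem 3 (Bands in nearly linear time).** *Fix $d$ and $\nu>0$. For the Gaussian or Matérn-$\nu$ kernel on $\mathbb R^d$, with any lengthscales and any data, the outputs of Theorem 1 can be computed in*
$$O_{d,\nu}\big(n\,\varepsilon^{-9}L^{c_d}\big)$$
*operations, where $c_d$ depends only on $d$. Each subsequent evaluation of $\widehat f$ takes $O_{d,\nu}(\varepsilon^{-2}L^{c_d})$ operations.*

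The computed function does not depend on the calibration data. Under exchangeability, the band (1) therefore keeps its marginal coverage $1-\alpha$, with no loss in $\varepsilon$ or $\delta$. The running time is uniform in the lengthscales, so it applies to every candidate in a lengthscale search.

**Extensions.** The case $\lambda_2=0$ is covered when $\lambda_1\ge1/\kappa$. An optimal operator then has trace at most $\kappa F^\star$, and $F^\star\le2n\kappa^2$. Taking $\lambda_2=\varepsilon/(2n\kappa^4)$ thus changes the optimum by at most a factor $1+\varepsilon$.

Inequality (5) also applies to likelihoods.

**Proposition 2 (Likelihoods).** *Let $y$ be a probability vector, and omit $\rho$ from the definition of $\kappa$. With probability at least $1-\delta$, the function*
$$F(\mathcal A)-\sum_iy_i\log f_{\mathcal A}(X_i)$$
*can be minimized over $\mathcal A\succeq0$ to additive error $\varepsilon$ at the cost given in Theorem 1. For the kernels of Theorem 3, the running time of that theorem applies.*

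This includes Poisson regression and the Gaussian likelihood with a given mean and an SoS precision function.

To learn the mean jointly, let $\mathcal H^m$ have a normalized kernel $k^m$, and let $a\ge0$ and $s>0$. Put $\rho_i(m)=(Y_i-m(X_i))^2+\tau$ and consider
$$\min_{\|m\|_{\mathcal H^m}^2\le s,\ \mathcal A\succeq0}\ \frac an\sum_i\rho_i(m)+F(\mathcal A)\qquad\text{s.t.}\quad f_{\mathcal A}(X_i)\ge\rho_i(m),\quad i\le n.\tag{7}$$
The joint program of Allain et al. (2025) is the case $\tau=0$.

**Proposition 3 (Jointly learned mean).** *Let $\tau>0$, and let $\kappa$ also bound $1/\tau$ and $\tau+(\max_i|Y_i|+\sqrt s)^2$. With probability at least $1-\delta$, a feasible pair within a factor $1+\varepsilon$ of the optimum of (7) is obtained from $O(1+s/(\tau\varepsilon^2))$ calls to Theorem 1 and as many products with the kernel matrix of $k^m$. If both kernels are as in Theorem 3, each call and product has the cost stated there.*

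Both propositions are proved in Appendix A.5.

## 4 Limitations

- The results are complexity bounds in real arithmetic, and we report no experiments. We have not optimized the powers of $1/\varepsilon$ and of the logarithms, and we do not claim a speed-up at a few thousand samples.
- The exponent $c_d$ grows with the dimension. Only the reduction in Theorem 1 is dimension-free.
- For a jointly learned mean, we do not obtain a logarithmic dependence on $1/\tau$. With a constant scale kernel and $\tau=0$, problem (7) contains $\ell_\infty$ regression. The general reductions of that problem to least squares that we know use polynomially many solves (see Chin et al., 2013).

## 5 Conclusion

For a given predictor and a fixed relative accuracy, a kernel SoS band costs only polylogarithmically many ridge regressions. For Matérn and Gaussian kernels in fixed dimension, this gives nearly linear time for every design and every lengthscale. Natural next questions are whether the dependence on $1/\varepsilon$ can be made logarithmic, and whether the floor in the joint program can be removed.

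## References

- L. Allain, S. Da Veiga, B. Staber (2025). Scalable and adaptive prediction bands with kernel sum-of-squares. *NeurIPS*; arXiv:2505.21039.
- L. Allain, S. Da Veiga, B. Staber (2026). Asymmetric conformal prediction with penalized kernel sum-of-squares. arXiv:2601.22834.
- Z. Allen-Zhu, Y. T. Lee, L. Orecchia (2016). Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. *SODA*.
- S. Ambikasaran, D. Foreman-Mackey, L. Greengard, D. Hogg, M. O'Neil (2016). Fast direct methods for Gaussian processes. *IEEE TPAMI*.
- S. Arora, S. Kale (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.
- R. Beatson, W. Light, S. Billings (2001). Fast solution of the radial basis function interpolation equations: domain decomposition methods. *SIAM J. Sci. Comput.*
- H. Chin, A. Mądry, G. Miller, R. Peng (2013). Runtime guarantees for regression problems. *ITCS*.
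- M. Cohen, B. Cousins, Y. T. Lee, X. Yang (2019). A near-optimal algorithm for approximating the John ellipsoid. *COLT*.
- H. Cycon, R. Froese, W. Kirsch, B. Simon (1987). *Schrödinger Operators*. Springer.
- J. Darroch, D. Ratcliff (1972). Generalized iterative scaling for log-linear models. *Ann. Math. Statist.*
- J. Fan, J. Ge, D. Mukherjee (2023). UTOPIA: universally trainable optimal prediction intervals aggregation. arXiv preprint.
- L. Greengard, J. Strain (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*
- D. Hochbaum, W. Maass (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*.
- A. Jambulapati, J. Li, K. Tian (2020). Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *NeurIPS*.
- M. Katzfuss (2017). A multi-resolution approximation for massive spatial datasets. *JASA*.
- T. Liang (2022). Universal prediction band via semi-definite programming. *JRSS B*.
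- E. Lieb, W. Thirring (1976). Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*. Princeton University Press.
- U. Marteau-Ferey, F. Bach, A. Rudi (2020). Non-parametric models for non-negative functions. *NeurIPS*.
- C. Musco, C. Musco (2017). Recursive sampling for the Nyström method. *NeurIPS*.
- H. Papadopoulos, K. Proedrou, V. Vovk, A. Gammerman (2002). Inductive confidence machines for regression. *ECML*.
- R. Peng, K. Tangwongsan, P. Zhang (2016). Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135.
- F. Schäfer, T. Sullivan, H. Owhadi (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*
- L. Trefethen, J. Weideman (2014). The exponentially convergent trapezoidal rule. *SIAM Review*.

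## A Proofs

We use two published results.

**(LT)** (Lieb and Thirring, 1976.) For PSD matrices $\mathbf B,\mathbf Q$ and $p\ge1$,
$$\operatorname{tr}(\mathbf Q^{1/2}\mathbf B\mathbf Q^{1/2})^p\le\operatorname{tr}(\mathbf Q^p\mathbf B^p).$$

**(TW)** (Trefethen and Weideman, 2014, Theorem 5.1.) Let $g$ be analytic in the strip $|\mathrm{Im}\,x|<a$ and tend to $0$ uniformly at infinity there. Suppose that $\int|g(x+iy)|\,dx\le M$ for $|y|<a$. Then, for $h>0$,
$$\Big|h\sum_{j\in\mathbb Z}g(jh)-\int_{\mathbb R} g\Big|\le\frac{2M}{e^{2\pi a/h}-1}.$$

The beta integral gives $c_p=(2p-1)\binom{2p-2}{p-1}\le2p\,4^{p-1}$ and
$$\mathbb ET^j=\prod_{l=1}^j\frac{p+l-1}{p-l}\le e^{4j^2/p}\qquad(1\le j\le p/2).\tag{8}$$
The product formula also shows that $\mathbb ET\ge1$ and $\mathbb ET^2\le4$.

### A.1 The separable upper bound

**Proof of (4).** Let $\mathcal M$ be any PSD operator on $\mathcal H_n$, and define $\mathcal B_z$ from it. The operator $t\mathcal M-\mathcal C-zI$ is congruent to $t\mathcal B_z-I$, so both have the same number of positive eigenvalues. Hence
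$$\|[t\mathcal M-\mathcal C]_+\|_F^2=\int_0^\infty2z\,\#\{\text{eigenvalues of }\mathcal B_z\text{ above }1/t\}\,dz.$$
Set $t=T$ and take expectations. Since $\mathbb P(1/T<u)=\psi(u)$, this gives the first formula.

Now differentiate this identity in $\mathcal M$, in an arbitrary PSD direction, to obtain the second formula. Differentiation under the expectation is justified by $\mathbb ET^2<\infty$. Under the integral, the derivative is dominated by a multiple of $\min(1,z^{-3})$, because $z\|\mathcal R_z\|\le1$, $\|\mathcal B_z\|\le\|\mathcal M\|/z$ and $\psi'(u)\le c_p\min(1,u^3)$.

**Proof of (5).** Define $\mathcal E:\mathbb R^n\to\mathcal H_n$ by $\mathcal Eg=\sum_i\sqrt{\Gamma_i}\,g_i\phi_i$, so that $\mathcal E\mathcal E^*=\mathcal M(\Gamma)$. The matrix $\mathbf B=\mathcal E^*\mathcal R_z\mathcal E$ has the same nonzero eigenvalues as $\mathcal B_z$, and
$$\Gamma_i\big\langle\phi_i,\mathcal R_z^{1/2}\psi'(\mathcal B_z)\mathcal R_z^{1/2}\phi_i\big\rangle=\big(\mathbf B\psi'(\mathbf B)\big)_{ii}.$$
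Replacing $\Gamma$ by $q\circ\Gamma$ replaces $\mathbf B$ by $\mathbf B'=\mathbf Q^{1/2}\mathbf B\mathbf Q^{1/2}$, where $\mathbf Q=\mathrm{Diag}(q)$. By (4), it suffices to prove
$$\operatorname{tr}\psi(\mathbf B')\le\operatorname{tr}\psi(\mathbf B)+\tfrac1p\operatorname{tr}\big[(\mathbf Q^p-I)\mathbf B\psi'(\mathbf B)\big].\tag{9}$$

Fix $c>0$. Let $\mathbf B_c$ be obtained from $\mathbf B$ by setting its eigenvalues above $c$ to zero, and let $j$ be their number. Then $\mathbf B'$ differs from $\mathbf Q^{1/2}\mathbf B_c\mathbf Q^{1/2}$ by a matrix of rank at most $j$. By Weyl's inequalities, the $(l+j)$-th largest eigenvalue of the former is at most the $l$-th largest of the latter. With (LT), this gives
$$\operatorname{tr}\min(\mathbf B',c)^p\le jc^p+\operatorname{tr}(\mathbf Q^p\mathbf B_c^p)=\operatorname{tr}\min(\mathbf B,c)^p+\operatorname{tr}\big[(\mathbf Q^p-I)\mathbf B_c^p\big].\tag{10}$$

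Let $\mu$ be the positive measure on $(0,\infty)$ with $\mu([u,\infty))=c_p(1+u)^{-2p}/p$. Then
$$\int\min(u,c)^p\,\mu(dc)=\psi(u),\qquad\int\mathbf B_c^p\,\mu(dc)=\tfrac1p\mathbf B\psi'(\mathbf B).$$
Integrating (10) against $\mu$ proves (9). ∎

### A.2 Convergence of Algorithm 1

We assume (6) here and implement it in A.3.

**Preliminary bounds.** We have $\|\mathcal C\|\le2\kappa$. A feasible operator has Frobenius norm at least $\max_i\rho_i$, and $(\max_i\rho_i)\sum_i\phi_i\otimes\phi_i$ is feasible. Thus
$$\kappa^{-3}\le F^\star\le3n^2\kappa^3.$$
The function $t\mapsto\Omega(t\Gamma)$ is convex and nondecreasing, so Jensen's inequality gives $\Phi\ge\Omega$.

Monotonicity of eigenvalues gives $\|\mathcal A(t\Gamma)\|_F\le t\kappa\|\Gamma\|_1/2$ and $\Phi(\Gamma)\le\kappa\|\Gamma\|_1^2$. In particular, $\Phi(\Gamma^0)\le\kappa^{-3}\le F^\star$.

Finally, (3) gives
$$e(\Gamma):=\Gamma\cdot f(\Gamma)-\Phi(\Gamma)=\mathbb E\,F(\mathcal A(T\Gamma))\ge0.\tag{11}$$

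**One step.** Write $\Phi_t=\Phi(\Gamma^t)$ and $e_t=e(\Gamma^t)$. Apply (5) with $q_i^{p-1}=\rho_i/\tilde f_i^t$. By (6), $\Gamma_i^tf_i(\Gamma^t)q_i^p\le\rho_i\Gamma_i^{t+1}$. Therefore
$$p\Phi_{t+1}\le p\Phi_t+\rho\cdot\Gamma^{t+1}-\Gamma^t\cdot f(\Gamma^t).$$
Rearranging and using $\Phi\ge\Omega$, we obtain
$$0\le e_t\le D(\Gamma^{t+1})+(p-1)(\Phi_t-\Phi_{t+1}).\tag{12}$$

**The weights stay bounded.** Since $D\le F^\star$, (12) gives
$$\Phi_t\le F^\star\Big(1+\frac t{p-1}\Big)\le\frac{6LF^\star}\varepsilon\qquad(t\le N).$$
The top eigenvalue of $\mathcal M(\Gamma^t)-\mathcal C$ is at least $\Gamma_i^t-2\kappa$. Hence
$$\Gamma_i^t\le2\kappa+2\sqrt{\kappa\Phi_t}\le10n\kappa^2\sqrt{L/\varepsilon}\le\Lambda^5\Gamma_i^0,\qquad\|\Gamma^t\|_1\le\Lambda^5.\tag{13}$$
This bound uses (6) only at the steps before $t$.

**Feasibility.** If $\rho_i>0$, then (13) gives
$$\prod_{t<N}\frac{\rho_i}{\tilde f_i^t}=\Big(\frac{\Gamma_i^N}{\Gamma_i^0}\Big)^{p-1}\le e^{5L(p-1)}\le e^{\varepsilon N}.$$
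By the arithmetic-geometric mean inequality, (6) and $\sum_jk(X_i,X_j)^2\ge1$,
$$\rho_i\le\frac{e^\varepsilon}N\sum_{t<N}\tilde f_i^t\le f_{\widehat{\mathcal A}}(X_i).$$

**Cost.** Sum (12) and use the concavity of $D$:
$$\bar e:=\frac1N\sum_{t<N}e_t\le D(\widehat\Gamma)+\frac{p-1}N\Phi_0\le D(\widehat\Gamma)+\varepsilon F^\star\le2F^\star.\tag{14}$$

We next compare $F(\mathcal A_p(\Gamma))$ with $e(\Gamma)$ when $\|\Gamma\|_1\le\Lambda^5$. We have $F(t\mathcal A)\le\max(1,t)^2F(\mathcal A)$. Since $\Omega\ge0$, we also have
$$F(\mathcal A(t\Gamma))\le t\langle\mathcal M(\Gamma),\mathcal A(t\Gamma)\rangle\le t^2\Lambda^{11}.$$
Jensen's inequality and (11) then give
$$F(\mathcal A_p(\Gamma))\le(1+\varepsilon)^2e(\Gamma)+\Lambda^{11}\,\mathbb E[T^4;T>1+\varepsilon]\le(1+\varepsilon)^2e(\Gamma)+\Lambda^{-4}.\tag{15}$$
For the last step, take $j=\lfloor\varepsilon p/16\rfloor$ in (8). For large $C_0$, the expectation is at most
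$$(1+\varepsilon)^{4-j}e^{4j^2/p}\le2e^{-\varepsilon j/2}\le\Lambda^{-15}.$$

The function $F$ is convex, and $\sqrt F$ is subadditive on PSD operators. Moreover $\Lambda^{-4}\le\varepsilon\kappa^{-3}$ and
$$F\Big(\omega\sum_i\phi_i\otimes\phi_i\Big)\le3n\kappa\omega\le\varepsilon^2\kappa^{-3}.$$
Combining these facts with (14) and (15) yields
$$F(\widehat{\mathcal A})\le\bar e+O(\varepsilon)F^\star\le D(\widehat\Gamma)+O(\varepsilon)F(\widehat{\mathcal A}).$$
Dividing $\varepsilon$ by an absolute constant proves part 1 of Theorem 1, given (6). ∎

### A.3 Implementation by ridge solves

**Lemma 1.** *Fix $c\ge1$ and let $\|\Gamma\|_1\le\Lambda^5$. With $O(p^2L^2)$ ridge solves, whose parameters are as in Theorem 1, one can draw $\tilde u=\sum_i\alpha_i\phi_i$ coupled to a centered Gaussian element $u\in\mathcal H_n$ such that:*

- *the covariance of $u$ is within $\Lambda^{-c}$ of $\mathcal A_p(\Gamma)$ in operator norm;*
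- *with probability at least $1-\Lambda^{-c}$, we have $\|\tilde u-u\|_{\mathcal H}\le\Lambda^{-c}$ and $\|\boldsymbol\alpha\|_1\le\Lambda^{O(1)}$.*

**Proof.** *Factorization.* Write $\mathcal M=\mathcal M(\Gamma)$, $\mathcal G_z=(\mathcal C+zI+\mathcal M)^{-1}$ and $\mathcal S_z=\mathcal G_z\mathcal M$. Applying $\mathcal G_z$ to $\sum_iv_i\phi_i$ is a ridge solve with $\zeta=\lambda_1+z$ and $w_i=b_i+\Gamma_i$. Applying $\mathcal S_z$ to a function $u$ is the case $v_i=\Gamma_iu(X_i)$.

With $H=\mathcal B_z(I+\mathcal B_z)^{-1}$, we have
$$\mathcal S_z=\mathcal R_z^{1/2}H\mathcal R_z^{-1/2},\qquad\mathcal G_z=\mathcal R_z^{1/2}(I-H)\mathcal R_z^{1/2},\qquad\psi'(\mathcal B_z)=c_pH^{p-1}(I-H)^{p+1}.$$
It follows that
$$\mathcal W_z:=\mathcal R_z^{1/2}\psi'(\mathcal B_z)\mathcal R_z^{1/2}=c_p\big(\mathcal S_z(I-\mathcal S_z)\big)^{p-1}(I-\mathcal S_z)\mathcal G_z.\tag{16}$$
Likewise $\mathcal W_z=\mathcal T_z\mathcal T_z^*$, where
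$$\mathcal T_z=\sqrt{c_p}\,\big(\mathcal S_z(I-\mathcal S_z)\big)^{p/2-1}(I-\mathcal S_z)\mathcal G_z\mathcal E .$$
Applying $\mathcal T_z$ to a vector takes $p$ ridge solves.

*Quadrature.* The right side of (16) is rational in $z$. Let $z>0$ and $z'=ze^{iy}$ with $|y|\le1/p$. Since $\|(z'-z)\mathcal G_z\|\le1/p$, we can write
$$\mathcal G_{z'}=\mathcal G_z^{1/2}(I+\Delta)\mathcal G_z^{1/2},\qquad\|\Delta\|\le2/p.$$
Put $H_0=\mathcal G_z^{1/2}\mathcal M\mathcal G_z^{1/2}$ and $H_1=(I+\Delta)H_0$. Then $0\preceq H_0\preceq\min(1,\Lambda^5/z)I$, and
$$\mathcal W_{z'}=c_p\,\mathcal G_z^{1/2}\big(H_1(I-H_1)\big)^{p-1}(I-H_1)(I+\Delta)\mathcal G_z^{1/2}.$$
The norm of $4H_1(I-H_1)$ is at most $1+O(1/p)$, and it is also $O(\Lambda^5/z)$. Using $c_p\le2p\,4^{p-1}$ and $\|\mathcal G_z\|\le1/z$, we get
$$\|z'^2\mathcal W_{z'}\|=O\big(pz\min(1,\Lambda^5/z)^3\big).$$

Apply (TW) to each matrix coefficient of the second integral in (4), in the variable $\log z$. Use the step $1/(CpL)$ and discard the nodes with $|\log z|>CL$. For $C$ large in terms of $c$, this gives $O(pL^2)$ nodes $z_j\in[\Lambda^{-C},\Lambda^C]$ and weights $0<\beta_j\le\Lambda^{O(1)}$ with
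$$\Big\|\sum_j\beta_j\mathcal W_{z_j}-\mathcal A_p(\Gamma)\Big\|\le\Lambda^{-c}.$$
Take $u=\sum_j\sqrt{\beta_j}\,\mathcal T_{z_j}g_j$, where the $g_j$ are independent standard Gaussian vectors.

*Inexact solves.* Distribute the factor $\sqrt{c_p}$ so that the iterated operator is $4\mathcal S_z(I-\mathcal S_z)$. This operator is similar, through $\mathcal G_z^{1/2}$, to the contraction $4H_0(I-H_0)$. At each node, the condition number of $\mathcal G_z$ is $\Lambda^{O(1)}$. All powers of the iterated operator therefore have norm $\Lambda^{O(1)}$, uniformly in the exponent.

Each solve uses only the fitted values of earlier ones, and $\|(\zeta I+\mathrm{Diag}(w)\mathbf K)^{-1}\|\le\Lambda^{O(1)}$ by (18) below. An error in one solve thus reaches any later vector multiplied by at most $\Lambda^{O(1)}$. With probability at least $1-\Lambda^{-c}$, all the $g_j$ have norm $\Lambda^{O(1)}$. By induction over the solves, a precision $\eta=\Lambda^{-O(1)}$ then keeps all vectors polynomially bounded and the final error below $\Lambda^{-c}$. ∎

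**End of the proof of Theorem 1.** Draw $r=\lceil CL/\varepsilon^2\rceil$ independent copies from Lemma 1, and set
$$\tilde f(x)=\frac{1+\varepsilon/2}r\sum_{l\le r}\tilde u_l(x)^2+\frac\omega2.\tag{17}$$
For fixed $x$, chi-square concentration puts $r^{-1}\sum_lu_l(x)^2$ within a factor $1\pm\varepsilon/10$ of its mean, except with probability $\Lambda^{-c}$, provided $C$ is large. This mean is at most $2\kappa\Lambda^5+1$. For a large absolute constant $c$, the errors in Lemma 1 therefore change (17) by at most $\omega/4$. Hence (6) holds with $\tilde f_i^t=\tilde f(X_i)$.

Use fresh draws at every step. By (13), Lemma 1 applies up to and including the first failure. If (13) is ever violated, we stop and return $\widehat f=1$. For $c$ large, a union bound makes the total failure probability at most $\delta/2$.

For part 2, take independent draws $\tilde u^t$ from Lemma 1 at each $\Gamma^t$, and an independent standard Gaussian vector $g$. Form
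$$\sqrt{e^\varepsilon(1+\varepsilon)/N}\ \sum_{t<N}\tilde u^t+\sqrt{e^\varepsilon\omega}\ \sum_ig_i\phi_i .$$
Up to errors of the same kind, this is Gaussian with covariance $\widehat{\mathcal A}$. Apply (17) to $r$ independent copies to define $\widehat f$, and take a union bound over the $2n$ points.

The total number of solves is $O(Nrp^2L^2)=O(\varepsilon^{-9}L^7)$. ∎

### A.4 Fast ridge solves

Constants in this section may depend on $d$ and $\nu$.

**Reductions.** Rescale the coordinates so that all lengthscales equal $1$. Let $\mathbf W=\mathrm{Diag}(w)/\zeta$ and $\mathbf S=I+\mathbf W^{1/2}\mathbf K\mathbf W^{1/2}\succeq I$. Then
$$(\zeta I+\mathrm{Diag}(w)\mathbf K)^{-1}=\zeta^{-1}\big(I-\mathbf W^{1/2}\mathbf S^{-1}\mathbf W^{1/2}\mathbf K\big).\tag{18}$$
It suffices to apply $\mathbf K$ and $\mathbf S^{-1}$ with error a fixed power of $\eta/(n\kappa)$. Let $\eta'$ be a sufficiently high power of this quantity.

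The Matérn kernel is
$$k(x,y)=\frac1{\Gamma(\nu)}\int_{\mathbb R}\exp\Big(\nu t-e^t-\frac\nu2e^{-t}|x-y|^2\Big)dt,$$
where $\Gamma(\nu)$ is Euler's function. On $|\mathrm{Im}\,t|\le1$, the integrand is bounded by $\exp(\nu\,\mathrm{Re}\,t-e^{\mathrm{Re}\,t}\cos1)$, uniformly in $x$ and $y$. By (TW) and truncation, $k$ is uniformly within $\eta'$ of
$$\sum_{j=1}^Ja_j\exp\Big(-\frac{|x-y|^2}{2h_j^2}\Big),\qquad a_j\ge0,\quad\sum_ja_j=1,\quad h_1\ge\dots\ge h_J>0,\tag{19}$$
with $2\le J=O(\log^2(1/\eta'))$. The Gaussian kernel already has this form. Replacing $k$ by (19) changes $\mathbf S^{-1}$ by at most $n\kappa^2\eta'$ in norm, so we assume that $k$ equals (19).

Let $\mathbf K_j$ be the kernel matrix of the $j$-th Gaussian. For $Z\subset\{1,\dots,n\}$, let $\mathbf S_j(Z)$ be the principal submatrix on $Z$ of
$$I+\sum_{l\ge j}a_l\mathbf W^{1/2}\mathbf K_l\mathbf W^{1/2}.$$
Write $\mathbf A\approx_t\mathbf B$ when $t^{-1}\mathbf B\preceq\mathbf A\preceq t\mathbf B$. Put $\ell=\log(n\kappa J)$ and $\theta=1+1/J$.

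**Cells.** Fix $j$ and $Z$, and choose units in which $h_j=1$. Fix a smooth function $\vartheta$ that equals $0$ on $(-\infty,-1]$, equals $\pi/2$ on $[1,\infty)$, and satisfies the Gevrey bounds $|\vartheta^{(l)}|\le C^{l+1}l!^2$. A normalized primitive of the bump $e^{-1/(1-t^2)}$ has these properties.

The function $\chi(t)=\sin\vartheta(t)\cos\vartheta(t-2J)$ satisfies bounds of the same form, uniformly in $J$. It vanishes outside $(-1,2J+1)$, and $\sum_{l\in\mathbb Z}\chi(t-2Jl)^2=1$.

Let $\beta=C_2J^{d+1}\ell^3$, with $C_2$ large. For a shift $\sigma\in\{0,\dots,J-1\}^d$ and $Q\in\mathbb Z^d$, set
$$\chi_Q(x)=\prod_{l=1}^d\chi\big(x_l/\beta-2\sigma_l-2JQ_l\big),\qquad\text{so that}\quad\sum_Q\chi_Q^2=1.$$
The *cell* $Q$ is the box on which all $d$ arguments lie in $(-1,2J+1)$. Let $Z_Q$ be the set of $i\in Z$ with $X_i$ in this cell.

A given coordinate lies in two consecutive intervals for at most one value of $\sigma_l$. The average of $\sum_Q|Z_Q|$ over shifts is therefore at most $\theta^d|Z|$. By trying all shifts, we choose one with
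$$\sum_Q|Z_Q|\le\theta^d|Z|.\tag{20}$$
Define the isometry $\Xi:\mathbb R^Z\to\bigoplus_Q\mathbb R^{Z_Q}$ by $(\Xi y)_{Q,i}=\chi_Q(X_i)y_i$.

**Lemma 2 (Localization of the inverse).** *With $\widetilde{\mathbf S}=\bigoplus_Q\mathbf S_j(Z_Q)$, we have*
$$\Xi^\top\widetilde{\mathbf S}^{-1}\Xi\approx_\theta\mathbf S_j(Z)^{-1}.$$

**Proof.** *Step 1: a multiplier bound.* For a scalar or vector measure $\mu=\sum_iv_i\delta_{x_i}$, let $|\mu|_1=\sum_i|v_i|$ and
$$\|\mu\|_h^2=\sum_{i,i'}v_i\cdot v_{i'}\,e^{-|x_i-x_{i'}|^2/(2h^2)}=\|g_h\widehat\mu\|_{L^2}^2 .$$
Here $g_h^2$ is the density of $\mathcal N(0,h^{-2}I_d)$, and $|\widehat\mu|\le|\mu|_1$.

Group the cells by parity, and put
$$\boldsymbol\chi=\Big(\sum_{Q\equiv c\bmod2}\chi_Q\Big)_{c\in\{0,1\}^d}.$$
Distinct cells of equal parity are at distance at least $2\beta$. Thus $\boldsymbol\chi$ is a unit vector at every point. It has period $4J\beta$ in each coordinate.

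Expand $\boldsymbol\chi(x)=\sum_\xi c_\xi e^{i\xi\cdot x}$ over $\xi\in\frac\pi{2J\beta}\mathbb Z^d$. Integration by parts and the Gevrey bounds give $|c_\xi|\le Ce^{-2c_0\sqrt{\beta|\xi|}}$ for some $c_0>0$. For $R\ge1$, it follows that
$$\sum_\xi|c_\xi|\le CJ^d,\qquad\sum_\xi|c_\xi||\xi|\le\frac{CJ^d}\beta,\qquad\sum_{|\xi|>1/R}|c_\xi|\le CJ^de^{-c_0\sqrt{\beta/R}}.\tag{21}$$

Let $h\le1$ and let $\mu$ be scalar. By Plancherel's theorem and $|\boldsymbol\chi|=1$, the function $\sum_\xi c_\xi(g_h\widehat\mu)(\cdot-\xi)$ has $L^2$ norm at most $\|\mu\|_h$. Comparing it with $g_h\widehat{\boldsymbol\chi\mu}$ gives
$$\|\boldsymbol\chi\mu\|_h\le\|\mu\|_h+\sum_\xi|c_\xi|\,\big\|(g_h(\cdot+\xi)-g_h)\widehat\mu\big\|_{L^2}.$$
The last norm is always at most $2|\mu|_1$. If $|\xi|\le1/R$ and $|u|\le R/h$, then
$$\Big|\frac{g_h(u+\xi)}{g_h(u)}-1\Big|=\big|e^{-h^2u\cdot\xi/2-h^2|\xi|^2/4}-1\big|\le2R|\xi|.$$
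For $|\xi|\le1/R$, the region $|u|>R/h$ contributes at most $Ce^{-R}|\mu|_1$, by Gaussian tails. For such $\xi$, the norm is therefore at most $2R|\xi|\,\|\mu\|_h+Ce^{-R}|\mu|_1$.

Take $R=C_1\ell$. Given any constant $c'$, choose $C_1$ and then $C_2$ large. By (21),
$$\|\boldsymbol\chi\mu\|_h\le\Big(1+\frac1{10J}\Big)\|\mu\|_h+(n\kappa J)^{-c'}|\mu|_1.\tag{22}$$
The same proof gives (22) for $\boldsymbol\chi^\top\mu$ when $\mu$ is $\mathbb R^{2^d}$-valued.

*Step 2: passing to cells.* Square (22) and use $\|\mu\|_h\le|\mu|_1$. Kernel values between distinct cells of equal parity are at most $e^{-2\beta^2}$. For $c'$ and $C_2$ large, and with $\eta_0=(2^dn\kappa^2J)^{-1}$, we obtain
$$\sum_Q\|\chi_Q\mu\|_h^2\le\theta\|\mu\|_h^2+\eta_0|\mu|_1^2,$$
$$\Big\|\sum_Q\chi_Q\mu_Q\Big\|_h^2\le\theta\sum_Q\|\mu_Q\|_h^2+\eta_0\Big(\sum_Q|\mu_Q|_1\Big)^2.$$
In the second inequality, each $\mu_Q$ is a scalar measure supported in the cell $Q$.

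Apply these to measures with masses $\mathbf W_{ii}^{1/2}y_i$ and $\mathbf W_{ii}^{1/2}\tilde y_{Q,i}$ at the points $X_i$. Since $\mathbf W_{ii}\le\kappa^2$, the error terms are at most $|y|^2/J$ and $|\tilde y|^2/J$. Take $h=h_l$, multiply by $a_l$, and sum over $l\ge j$. Adding the identity terms gives
$$\Xi^\top\widetilde{\mathbf S}\,\Xi\preceq\theta\,\mathbf S_j(Z),\qquad\Xi\,\mathbf S_j(Z)\,\Xi^\top\preceq\theta\,\widetilde{\mathbf S}.\tag{23}$$

*Step 3: inversion.* We have
$$y^\top\Xi^\top\widetilde{\mathbf S}^{-1}\Xi y=\max_{\tilde v}\ 2y^\top\Xi^\top\tilde v-\tilde v^\top\widetilde{\mathbf S}\tilde v.$$
Restricting to $\tilde v=\Xi v$ and using the first inequality in (23) bounds this below by $\theta^{-1}y^\top\mathbf S_j(Z)^{-1}y$. Setting $v=\Xi^\top\tilde v$ and using the second bounds it above by $\theta\,y^\top\mathbf S_j(Z)^{-1}y$. ∎

**Removing one Gaussian.** Put the origin at the center of a cell, whose radius is $\varrho=O(J\beta)$. We have
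$$e^{-|x-y|^2/2}=e^{-|x|^2/2}e^{-|y|^2/2}\sum_{l\ge0}\frac{(x\cdot y)^l}{l!}.\tag{24}$$
Keep the terms with $l<l_0$. They have an explicit factorization through at most $l_0^d$ monomials. The remainder is a PSD kernel whose diagonal on the cell is at most $\varrho^{2l_0}/l_0!$. Some $l_0=O(\varrho^2+\ell)$ makes this at most $\eta_0$.

After multiplication by the weights, the remainder has trace at most $1/J$. We thus obtain a matrix $\mathbf U_Q$ with at most $r_0=l_0^d=(J\ell)^{O(d^2)}$ columns such that
$$\mathbf S_j(Z_Q)\approx_\theta\mathbf S_{j+1}(Z_Q)+\mathbf U_Q\mathbf U_Q^\top.\tag{25}$$

**The preconditioner.** Set $\mathbf P_{J+1}(Z)=I$ and, recursively,
$$\mathbf P_j(Z)=\Xi^\top\Big[\bigoplus_Q\big(\mathbf P_{j+1}(Z_Q)^{-1}+\mathbf U_Q\mathbf U_Q^\top\big)^{-1}\Big]\Xi.$$
By Lemma 2 and (25), each level loses at most a factor $\theta^2$. Since $\theta^{2J}\le e^2$, the matrix $\mathbf P=\mathbf P_1(\{1,\dots,n\})$ satisfies $\mathbf P\approx_{e^2}\mathbf S^{-1}$.

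Only nonempty cells are stored, and they are found by sorting. By (20), the index sets at each depth have total size at most $\theta^{dJ}n\le e^dn$.

Working from the deepest level upward, store $\mathbf V_Q=\mathbf P_{j+1}(Z_Q)\mathbf U_Q$ and $(I+\mathbf U_Q^\top\mathbf V_Q)^{-1}$. By Woodbury's identity, the block indexed by $Q$ equals
$$\mathbf P_{j+1}(Z_Q)-\mathbf V_Q(I+\mathbf U_Q^\top\mathbf V_Q)^{-1}\mathbf V_Q^\top.$$
Applying it takes one recursive call. Hence $\mathbf P$ can be applied in $O(nJr_0^2)$ operations and built in $O(nJ^2r_0^3+nJ^{d+1}\log(2n))$ operations.

**Kernel products.** We use the fast Gauss transform (Greengard and Strain, 1991). For each $j$, divide $\mathbb R^d$ into cubes of side $h_j(2+\log(1/\eta'))$. For targets in one cube, kernel values from sources outside that cube and its neighbors are at most $\eta'$. For the remaining sources, truncate (24) about the center of the cube and store the resulting coefficients. Each source is used by $3^d$ cubes.

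After $n\log^{O(d)}(n/\eta')$ operations, any value of $\sum_iv_ik(X_i,\cdot)$ is then available with error $\eta'\|v\|_1$, in $\log^{O(d)}(n/\eta')$ operations.

**End of the proof of Theorem 2.** The eigenvalues of $e^{-2}\mathbf P\mathbf S$ lie in $[e^{-4},1]$. The iteration
$$y\leftarrow y+e^{-2}\mathbf P(v-\mathbf Sy)$$
therefore contracts the error by a factor $1-e^{-4}$ in the norm defined by $\mathbf S$. Errors from approximate kernel products add up as a geometric series. Since $I\preceq\mathbf S\preceq(1+n\kappa^2)I$, the required accuracy is reached in $O(\log(n\kappa/\eta))$ iterations. ∎

**Proof of Theorem 3.** Use Theorem 2, with $\kappa$ replaced by $\Lambda^{O(1)}$, for every solve in Theorem 1. The $O(L/\varepsilon^2)$ functions that define $\widehat f$ have coefficient vectors of $\ell_1$ norm $\Lambda^{O(1)}$. The fast Gauss transform evaluates them with error $\Lambda^{-c}$, for any fixed $c$, within the stated cost. The argument following (17) already allows errors of this size. ∎

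### A.5 Extensions

**Proof of Proposition 2.** Run Algorithm 1 with the update
$$\Gamma_i^{t+1}=\Gamma_i^t\Big(\frac{y_i}{\Gamma_i^t\tilde f_i^t}\Big)^{1/p}.$$
Indices with $y_i=0$ have weight zero after the first step and are omitted from the logarithmic sums.

Inequality (5) gives
$$0\le e_t\le1-\Phi_t+p(\Phi_t-\Phi_{t+1}).$$
Hence $\Phi_t\le1$ for all $t$, so (13) holds and $\bar e\le2$. The estimates of A.2 then give
$$F(\widehat{\mathcal A})\le\bar e+O(\varepsilon)\le1-\frac1N\sum_{t<N}\Omega(\Gamma^t)+O(\varepsilon).$$
We also have $f_{\widehat{\mathcal A}}(X_i)\ge N^{-1}\sum_{t<N}\tilde f_i^t$. Concavity of the logarithm and the update rule yield
$$-\sum_iy_i\log f_{\widehat{\mathcal A}}(X_i)\le\frac1N\sum_{t<N}\sum_iy_i\log\frac{\Gamma_i^t}{y_i}+\frac pN\sum_iy_i\log\frac{\Gamma_i^N}{\Gamma_i^0}.$$
The last term is at most $2\varepsilon$ by (13).

Up to $O(\varepsilon)$, the objective at $\widehat{\mathcal A}$ is thus at most the average over $t$ of
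$$1+\sum_iy_i\log(\Gamma_i^t/y_i)-\Omega(\Gamma^t).$$
Each of these numbers is a lower bound on the minimum. This follows from (3) and the inequality $\gamma f-y\log f\ge y+y\log(\gamma/y)$ for positive $\gamma,f,y$. Rescaling $\varepsilon$ completes the proof. ∎

**Proof of Proposition 3.** Let $V^\star$ be the optimum of (7), attained with mean $m^\star$. Put $\gamma=\varepsilon\sqrt\tau$, $N'=\lceil s/\gamma^2\rceil$ and $m_0=0$.

At step $t<N'$, call Theorem 1 with targets $\rho(m_t)$ and failure probability $\delta/N'$. Denote its outputs by $(\mathcal A_t,\Gamma)$, and let $V_t$ be the objective of $(m_t,\mathcal A_t)$. Define
$$\ell_t(m)=\sum_i(\Gamma_i+a/n)\rho_i(m)-\Omega(\Gamma),\qquad G_t=\tau^{-1/2}\sum_i(\Gamma_i+a/n)\rho_i(m_t).$$
The function $\ell_t$ is convex. Weak duality gives $\ell_t(m^\star)\le V^\star$, and Theorem 1 gives $\ell_t(m_t)\ge V_t/(1+\varepsilon)$. Since $2|x|\sqrt\tau\le x^2+\tau$, we have $\|\nabla\ell_t(m_t)\|_{\mathcal H^m}\le G_t$.

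Testing (3) with $2\mathcal A_t$ gives $\Omega(\Gamma)\ge2\rho\cdot\Gamma-4F(\mathcal A_t)$. As $D(\Gamma)>0$, it follows that $0<\rho\cdot\Gamma\le4F(\mathcal A_t)$. Therefore $0<G_t\le4V_t/\sqrt\tau$.

Let $m_{t+1}$ be the projection of $m_t-\gamma\nabla\ell_t(m_t)/G_t$ onto the ball $\|m\|_{\mathcal H^m}^2\le s$. Expanding $\|m_{t+1}-m^\star\|^2$ and summing over $t$ gives
$$\sum_{t<N'}\frac{V_t/(1+\varepsilon)-V^\star}{G_t}\le\frac s{2\gamma}+\frac{\gamma N'}2\le\gamma N'\le4\varepsilon\sum_{t<N'}\frac{V_t}{G_t}.$$
Average the pairs $(m_t,\mathcal A_t)$ with weights proportional to $1/G_t$. By joint convexity, the average is feasible and has objective at most $V^\star/(1-5\varepsilon)$.

Each step needs a constant number of kernel products, for the residuals and the norm. The coefficient vectors of the $m_t$ have $\ell_1$ norm at most $\gamma N'$. With the fast Gauss transform at precision $\Lambda^{-O(1)}$, we can use targets between $\rho_i(m_t)$ and $(1+\varepsilon)\rho_i(m_t)$. This changes the bound on $\ell_t(m_t)$ by $O(\varepsilon)V_t$. We can also compute $m_{t+1}$ inside the ball and within $\gamma^2/(4\sqrt s)$ of the exact projected step, which adds at most $\gamma^2$ to each squared distance. Only the constants change, and rescaling $\varepsilon$ completes the proof. ∎
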